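# WHEN DOES SLICE-WISE LOW RANK FORCE A SPARSE CORE? SHARP CONVERSES FOR THE TENSOR $U_1$ NORM

Claude

*Autonomous unpublished manuscript*

## 1 RELATED WORKS

For a matrix, the SVD makes low rank equivalent to sparsity after orthogonal transforms. For tensors, these two properties have led to separate models. The Tucker decomposition and the HOSVD (De Lathauwer et al., 2000) transform every mode and retain a core. Methods based on t-SVD (Zhang et al., 2014; Lu et al., 2019) ask instead that the matrix slices along one pair of modes have low rank. As that pair is arbitrary, Zheng et al. (2020) and Zheng et al. (2024) penalize all $\binom h2$ orientations of an order-$h$ tensor. Anonymous (n.d.) treats both priors with learned orthogonal transforms. Its model TC-SL minimizes a slice-wise nuclear norm, and its model TC-U1 minimizes the tensor $U_1$ norm, the $\ell_1$ norm of the core.

Sparse slices have low rank, so a sparse core accounts for all orientations at once. We ask the converse: **in which orientations must the slices have low rank to force a sparse core, and how sparse is that core?**

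We show that bounded slice ranks force an approximately sparse core exactly when some mode is paired with every other mode. For $n\times n\times n$ tensors, one, two and three orientations give worst-case core sizes $\Theta(n^3)$, $\Theta(n^2)$ and $\Theta(n)$. We also bound the $U_1$ norm by the slice-wise nuclear norms, with the optimal exponent in every order.

The closest structural result we know is due to Thapliyal (1999): a tripartite pure state with separable two-party marginals has a Schmidt decomposition. It implies that a third-order tensor whose slices all have rank at most one is unitarily diagonalizable. Theorem 3 gives an approximate counterpart for every bounded rank. Karam (2026) uses bounds on slice ranks to compare algebraic notions of tensor rank, and Ribot (2026) relates slice ranks to SVD-like decompositions of the tensors that admit them.

Theorem 1 is a noncommutative extension of the mixed-norm inequalities of Littlewood (1930) and Blei (see Grey, 2015), which it recovers when the first mode has dimension one. Its proof uses the conditional quantum Shearer inequality and entropy duality (Carlen & Lieb, 2008; Berta et al., 2019), with a change of density in the spirit of Lewis (1978). The proof of Theorem 3 borrows leverage-score sampling (Drineas et al., 2008) and vector systems of the kind introduced by Kashin (1977).

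## 2 A CLOSED-FORM TRANSFORM (ALGORITHM 1) AND MAIN RESULTS

Let $h\ge3$, let $0\ne\mathcal X\in\mathbb R^{I_1\times\cdots\times I_h}$, and put $N=I_1\cdots I_h$. A *transform* is a map $\mathcal U(\mathcal X)=\mathcal X\times_1U_1\cdots\times_hU_h$ with square orthogonal $U_a$. The norms $\|\cdot\|_p$ are entrywise, and $\|\mathcal X\|_{\mathcal U,1}=\|\mathcal U(\mathcal X)\|_1$.

An $(a,b)$-*slice* is a matrix obtained by fixing all indices except $i_a$ and $i_b$. We write $\|\mathcal X\|_*^{(a,b)}$ for the sum of the nuclear norms of these slices.

---

**Algorithm 1:** Transform of mode 1 from slice-wise SVDs

**Input:** $\mathcal X$. **Output:** an orthogonal matrix $U$.

1. For $b=2,\dots,h$, list the $(1,b)$-slices as $X_{b,z}$ and set $G_b=\|\mathcal X\|_*^{(1,b)}$.
2. Form $C=\frac1{h-1}\sum_{b,z}G_b^{-1}(X_{b,z}X_{b,z}^T)^{1/2}$, which has trace one.
3. Return any $U$ whose rows are an orthonormal eigenbasis of $C$.

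---

**Theorem 1.** *(i) Let $x_y$, $y=(i_2,\dots,i_h)$, be the mode-1 fibers of $\mathcal X$, and put $p=\frac{2h-2}{h}$ and $q=\frac{2h-2}{2h-3}$. The output of Algorithm 1 satisfies*

$$\Big(\sum_y\|Ux_y\|_p^q\Big)^{1/q}\le\prod_{b=2}^h\big(\|\mathcal X\|_*^{(1,b)}\big)^{1/(h-1)}.\tag{1}$$

*For $h=3$ this reads $\|\mathcal X\times_1U\|_{4/3}^2\le\|\mathcal X\|_*^{(1,2)}\|\mathcal X\|_*^{(1,3)}$.*

*(ii) Let $\Gamma(\mathcal X)=\min_{\mathcal U}\prod_{a<b}\big(\|\mathcal U(\mathcal X)\|_*^{(a,b)}\big)^{1/\binom h2}$ and $\gamma=\frac{2h-3}{2h(h-1)}$. Then*

$$\Gamma(\mathcal X)\le\min_{\mathcal U}\|\mathcal X\|_{\mathcal U,1}\le N^{\gamma}\,\Gamma(\mathcal X).$$

*(iii) The constant 1 in (1) and the exponent $\gamma$ are optimal. For $h=3$, no $p'<4/3$ admits a dimension-free bound of $\min_{\mathcal U}\|\mathcal U(\mathcal X)\|_{p'}$ by a multiple of $\max_{a<b}\|\mathcal X\|_*^{(a,b)}$.*

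To pass from norms to ranks, fix $0<\varepsilon\le1/2$ and define the core size

$$k_\varepsilon(\mathcal X)=\min\{\|\mathcal Z\|_0:\ \|\mathcal U(\mathcal X)-\mathcal Z\|_F\le\varepsilon\|\mathcal X\|_F\text{ for some transform }\mathcal U\}.$$

Regard a set of orientations as a graph $\mathbb G$ on the $h$ modes. Let $k_\varepsilon(\mathbb G,n,r)$ be the largest core size of an $n\times\cdots\times n$ tensor whose $(a,b)$-slices have rank at most $r$ for every edge $\{a,b\}$.

Nothing changes if these rank conditions hold only after a common transform. For $h=3$ each orientation may even use its own transform, because it is affected only by the factor on the remaining mode. Bounds written with $\gtrsim$, $\lesssim$ or $\asymp$ hold for large dimensions, with constants depending only on $h$.

**Theorem 2.** *There is $r_0=r_0(h)$ such that the following hold.*

*(i) If no mode is adjacent to all others, then $k_\varepsilon(\mathbb G,n,r)\asymp n^h$ for $r\ge r_0$.*

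*(ii) If some mode is adjacent to all others, then*

$$k_\varepsilon(\mathbb G,n,r)\le(r/\varepsilon^2)^{\frac{h-1}{h-2}}\,n^{h-\frac1{h-2}}.$$

*Applying Algorithm 1 to that mode and keeping the largest entries achieves this bound.*

*(iii) Let $\mathbb G$ be a spanning star. If $h\ge4$ and $1\le r\le n^{1/(h-1)}$, then $k_\varepsilon(\mathbb G,n,r)\gtrsim r^{\frac{h-1}{h-2}}n^{h-\frac1{h-2}}$. If $h=3$ and $r\ge r_0$, then $k_\varepsilon(\mathbb G,n,r)\gtrsim n^2$.*

With all orientations present, a much stronger converse holds in order three, and in no higher order.

**Theorem 3.** *(i) Suppose all $3n$ slices of $\mathcal X\in\mathbb R^{n\times n\times n}$ have rank at most $r$. Then there are a transform $\mathcal U$ and a tensor $\mathcal Z$ with $\|\mathcal U(\mathcal X)-\mathcal Z\|_F\le\varepsilon\|\mathcal X\|_F$ such that every slice of $\mathcal Z$ has at most $(2r/\varepsilon)^{C_0/\varepsilon^2}$ nonzero entries. Here $C_0$ is an absolute constant.*

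*(ii) There are $n\times\cdots\times n$ tensors whose slices all have rank at most one, with $k_{1/2}\gtrsim n^{5/2}$ if $h=4$ and $k_{1/2}\gtrsim n^{h-2/(h-3)}$ if $h\ge5$.*

Boundedly many nonzero entries per slice would give $O(n^{h-2})$ entries in total, which (ii) rules out.

In order three, the diagonal tensor with unit entries has $k_\varepsilon\ge(1-\varepsilon^2)n$, by the Eckart–Young theorem for an unfolding. For fixed $r\ge r_0$ and $\varepsilon$, the third-order picture is therefore complete:

| Low-rank orientations | one | two | three |
|---|---|---|---|
| Worst-case core size | $\Theta(n^3)$ | $\Theta(n^2)$ | $\Theta(n)$ |

For the complete graph with $h\ge4$, the exponent lies between those of Theorems 3(ii) and 2(ii), and we do not determine it. We also do not claim that the dependence on $r$ and $\varepsilon$ in Theorem 3(i) is optimal.

## 3 PROOF OF LEMMA 1 AND LEMMA 2

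For a tuple $y$, let $y_{-b}$ denote $y$ with coordinate $b$ deleted.

**Lemma 1.** *Let $m\ge2$, and let $u_y$ be unit vectors indexed by finitely many $m$-tuples $y$. Let $B_{b,z}$, $1\le b\le m$, be a finite family of positive definite matrices, defined whenever $z=y_{-b}$ for some $y$. With $\bar B=\frac1m\sum_{b,z}B_{b,z}$,*

$$\sum_y\prod_{b=1}^m\big(u_y^TB_{b,y_{-b}}^{-1}u_y\big)^{-1/(m-1)}\le\operatorname{tr}\bar B^{m/(m-1)}.$$

*Proof.* Denote the summands by $w_y$, and put $\mu_y=w_y/\sum_{y'}w_{y'}$. Consider the density matrix

$$\sum_y\mu_y\,e_{y_1}e_{y_1}^T\otimes\cdots\otimes e_{y_m}e_{y_m}^T\otimes u_yu_y^T.$$

Let $f(J)$ be the von Neumann entropy of its marginal on the coordinates in $J$ together with the last factor. Then $f([m])$ is the Shannon entropy $H(\mu)$, and $f(\emptyset)=S(\sigma)=-\operatorname{tr}\sigma\log\sigma$, where $\sigma=\sum_y\mu_yu_yu_y^T$.

Strong subadditivity (Lieb & Ruskai, 1973) says that $f$ is submodular. Hence $f([m])-f([m]\setminus\{b\})\le f([b])-f([b-1])$. Summing over $b$ gives

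$$(m-1)H(\mu)+S(\sigma)\le\sum_bf([m]\setminus\{b\}).\tag{2}$$

Relative entropy does not increase under a partial trace (Lindblad, 1975). Apply this to the marginal without coordinate $b$ and to $\bigoplus_zB_{b,z}$, tracing out $z$. This gives

$$f([m]\setminus\{b\})\le S(\sigma)+\operatorname{tr}\Big(\sigma\log\sum_zB_{b,z}\Big)-\sum_y\mu_y\,u_y^T(\log B_{b,y_{-b}})u_y.$$

By Jensen's inequality, $-u^T(\log B)u\le\log(u^TB^{-1}u)$. Insert these bounds in (2), use operator concavity of the logarithm, and divide by $m-1$:

$$H(\mu)+\sum_y\mu_y\log w_y\le S(\sigma)+\operatorname{tr}\big(\sigma\log\bar B^{m/(m-1)}\big).$$

The left side equals $\log\sum_yw_y$. The right side is at most $\log\operatorname{tr}\bar B^{m/(m-1)}$, since relative entropy between density matrices is nonnegative. $\square$

The next lemma produces tensors that no transform can sparsify.

**Lemma 2.** *There are $c_h,C_h>0$ with the following property. Suppose that $S$ entries of a random tensor $\mathcal X$ are distinct monic multilinear monomials of degree at most $h$, and that its other entries vanish. Suppose the variables are independent and uniform on $[-\sqrt3,\sqrt3]$, and each occurs in at most $L$ entries. If $S/L\ge C_h\sum_aI_a^2$, then some realization satisfies $k_{1/2}(\mathcal X)>c_hS$.*

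*Proof.* Put $c_h=8^{-4}9^{-h}$ and $k=\lfloor c_hS\rfloor$. Let $\|\cdot\|_{[k]}$ be the Euclidean norm of the $k$ entries of largest magnitude.

Fix $\mathcal U$. The monomials are orthonormal in $L^2$. Thus every entry $Z$ of $\mathcal U(\mathcal X)$ has $\mathbb EZ^2\le1$, and these second moments sum to $S$. Bonami's lemma (O'Donnell, 2014, Section 9.1) gives $\mathbb EZ^4\le9^h(\mathbb EZ^2)^2$ for multilinear polynomials of degree at most $h$ in independent symmetric variables with unit variance and fourth moment at most 9. Therefore

$$\mathbb E\|\mathcal U(\mathcal X)\|_{[k]}\le\big(k\,\mathbb E\|\mathcal U(\mathcal X)\|_4^4\big)^{1/4}\le(k\,9^hS)^{1/4}\le\sqrt S/8.$$

By Cauchy–Schwarz in each entry, the map from the variables to $\mathcal X$ has squared Lipschitz constant at most $3^hhL$. Each variable is a $\sqrt2$-Lipschitz function of a standard Gaussian. Gaussian concentration now yields

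$$\mathbb P\big(\|\mathcal U(\mathcal X)\|_{[k]}>\sqrt S/4\big)\le\exp\big(-S/(256\cdot3^hhL)\big).$$

The orthogonal group $O(I_a)$ has an operator-norm $1/(8h)$-net with at most $(17h)^{I_a^2}$ elements. For large $C_h$, a union bound shows that $\|\mathcal U(\mathcal X)\|_{[k]}\le\sqrt S/4$ throughout the product of these nets, except with probability less than $3^{-h}/2$.

Since $\|\mathcal X\|_F^2$ has mean $S$ and is at most $3^hS$, it is at least $S/2$ with probability at least $3^{-h}/2$. Some realization has both properties. For it, every transform satisfies

$$\|\mathcal U(\mathcal X)\|_{[k]}\le(\sqrt2/4+1/8)\|\mathcal X\|_F<\|\mathcal X\|_F/2.$$

Hence every $k$-sparse approximation has relative error greater than $1/2$. $\square$

We will also use Stechkin's inequality in the form

$$k_\varepsilon(\mathcal X)\le\Big(\frac{\|\mathcal U(\mathcal X)\|_t}{\varepsilon\|\mathcal X\|_F}\Big)^{2t/(2-t)},\qquad0<t<2.\tag{3}$$

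It holds because the entries after the $k$ largest have magnitude at most $(k+1)^{-1/t}\|\mathcal U(\mathcal X)\|_t$. Their squares therefore sum to at most $(k+1)^{1-2/t}\|\mathcal U(\mathcal X)\|_t^2$.

## 4 THE PROOF OF THEOREM 1

*Proof.* Put $m=h-1$, so that $1/p=1/2+1/(2m)$ and $q=2m/(2m-1)$.

(i) For $\eta>0$ define

$$A_{b,z}=G_b^{-1}(X_{b,z}X_{b,z}^T)^{1/2}+\eta I,\qquad C_\eta=\frac1m\sum_{b,z}A_{b,z},\qquad D=C_\eta^{-1/(2m)}.$$

The matrix $C_\eta-C$ is a multiple of $I$, and $\operatorname{tr}C_\eta\to1$ as $\eta\to0$. For each nonzero fiber let $\alpha_b(y)=x_y^TA_{b,y_{-b}}^{-1}x_y$. Summing slice by slice,

$$\sum_y\alpha_b(y)=\sum_z\operatorname{tr}\big(A_{b,z}^{-1}X_{b,z}X_{b,z}^T\big)\le G_b^2.\tag{4}$$

Apply Lemma 1 with $u_y=Dx_y/\|Dx_y\|_2$ and $B_{b,z}=DA_{b,z}D$. Then $\bar B=C_\eta^{(m-1)/m}$, so

$$\sum_y\Big(\frac{\|Dx_y\|_2^{2m}}{\prod_b\alpha_b(y)}\Big)^{1/(m-1)}\le\operatorname{tr}C_\eta.\tag{5}$$

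Use Hölder's inequality with weight $\frac{m-1}{2m-1}$ on (5) and weight $\frac1{2m-1}$ on each of the $m$ sums (4). It gives

$$\sum_y\|Dx_y\|_2^q\le(\operatorname{tr}C_\eta)^{\frac{m-1}{2m-1}}\prod_bG_b^{q/m}.$$

Since $U$ diagonalizes $C_\eta$, Hölder's inequality also gives $\|Ux\|_p\le(\operatorname{tr}C_\eta)^{1/(2m)}\|Dx\|_2$. Letting $\eta\to0$ proves (1).

(ii) The first inequality holds because the nuclear norm of a matrix is at most its entrywise $\ell_1$ norm. For the second, replace $\mathcal X$ by a transform of it that attains $\Gamma(\mathcal X)$. Applying (1) to mode $a$, followed by Hölder's inequality, gives

$$\min_{\mathcal U}\|\mathcal X\|_{\mathcal U,1}\le I_a^{\frac{m-1}{2m}}(N/I_a)^{\frac1{2m}}\prod_{b\ne a}\big(\|\mathcal X\|_*^{(a,b)}\big)^{1/m}.$$

Take the geometric mean over $a$. The exponent of $N$ becomes $\frac{m-2}{2mh}+\frac1{2m}=\gamma$.

(iii) A tensor with one nonzero entry shows that the constant in (1) cannot be lowered.

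For the exponents, take the format $d\times d\times K\times\cdots\times K$, with a large constant $K=K(h)$ and $d\to\infty$. Apply Lemma 2 with independent entries, so that $S=N$ and $L=1$. By (3), the resulting tensor satisfies

$$\|\mathcal U(\mathcal X)\|_t\ge\tfrac12(c_hN)^{1/t-1/2}\|\mathcal X\|_F\qquad\text{for all }\mathcal U\text{ and }0<t<2.$$

The ranks of its $(a,b)$-slices sum to at most $N/\max(I_a,I_b)$. Hence $\|\mathcal X\|_*^{(a,b)}\le(N/\max(I_a,I_b))^{1/2}\|\mathcal X\|_F$. Exactly $2h-3$ pairs contain a mode of size $d\asymp\sqrt N$, so $\Gamma(\mathcal X)\lesssim N^{1/2-\gamma}\|\mathcal X\|_F$. Taking $t=1$ shows that $\gamma$ is optimal.

For $h=3$ all three slice-wise norms are $\lesssim N^{1/4}\|\mathcal X\|_F$. A dimension-free bound therefore requires $1/p'-1/2\le1/4$. $\square$

## 5 THE PROOF OF THEOREM 2

In the constructions below, $K=K(h)$ is a large integer. Dividing a mode into $g$ *blocks* means choosing $g$ disjoint sets of $d=\lfloor n/g\rfloor$ indices. A *box* is a product of blocks. Entries that are not specified are zero, and the symbols $\xi(\cdot),\xi'(\cdot)$ are the independent variables of Lemma 2.

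*Proof.* (i) For each mode $a$, choose a non-neighbor $b(a)\ne a$. Divide every mode into $K$ blocks, and on box $c$ set

$$\mathcal X_{i_1\dots i_h}=\prod_{a=1}^h\xi(c,a,i_a,i_{b(a)}).$$

Within a box, no factor depends on both indices of an edge of $\mathbb G$. A slice along an edge therefore has rank at most one in each box, and rank at most $K^2$ overall. Here $S=(Kd)^h\asymp n^h$ and $L=d^{h-2}$, so $S/L\ge K^{h-2}n^2/4$. Lemma 2 applies, and we may take $r_0=K^2$.

(ii) Let mode 1 be adjacent to all others, and let $m=h-1$. By Cauchy–Schwarz, $G_b\le(rn^{m-1})^{1/2}\|\mathcal X\|_F$. Since $1/q-1/p=(m-2)/(2m)\ge0$, inequality (1) gives

$$\|\mathcal X\times_1U\|_q\le n^{\frac{m-2}{2m}}(rn^{m-1})^{1/2}\|\mathcal X\|_F.$$

Now apply (3) with $t=q$, for which $2t/(2-t)=2m/(m-1)$.

(iii) Let mode 1 be the center of the star. For $h=3$, place independent variables on $[K]\times[n]\times[n]$. The $(1,2)$- and $(1,3)$-slices have rank at most $K$, and Lemma 2 applies with $S=Kn^2$ and $L=1$.

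For $h\ge4$, divide modes $2,\dots,h$ into $g=\lceil(Kn/r)^{1/(h-2)}\rceil\ge r$ blocks. Keep the $rg^{h-2}\ge Kn$ boxes $c\in\mathbb Z_g^{h-1}$ whose coordinate sum lies in $\{0,\dots,r-1\}$. For $y$ in such a box, set

$$\mathcal X_{i_1,y}=\xi(c,i_1)\,\xi'(y).$$

Each $(1,b)$-slice meets at most $r$ boxes and has rank at most one in each. Moreover,

$$S=nrg^{h-2}d^{h-1}\asymp r^{\frac{h-1}{h-2}}n^{h-\frac1{h-2}},\qquad L=\max(d^{h-1},n).$$

We have $S/d^{h-1}\ge Kn^2$ and $S/n\gtrsim n^{5/2}$, so Lemma 2 applies. $\square$

## 6 THE PROOF OF THEOREM 3

*Proof.* (i) We show that most entries have a scale on which all three modes agree. We then subsample the coordinates at each scale and round the sampling maps to orthogonal matrices.

Normalize $\|\mathcal X\|_F=1$, and let $\delta=c_0\varepsilon^2$ for a small absolute constant $c_0$. All constants in $O(\cdot)$ are absolute. We may assume $n\ge100/\delta^2$, since otherwise $\mathcal Z=\mathcal X$ works. Put

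$$K=r^2/\delta^3,\qquad L=4K/\delta,\qquad M=L/\delta^3,\qquad W=M^{1/\delta}.$$

The squared entries of $\mathcal X$ form a probability distribution $\pi$, with marginals $\pi_a$ and $\pi_{ab}$. For $\{a,b,c\}=\{1,2,3\}$, define on its support

$$t_a=\frac{\pi_{bc}}{\pi_b\pi_c},\qquad s_a=\frac{\pi}{\pi_a\pi_{bc}}.$$

On a nonzero mode-$a$ fiber $x$, the function $t_a$ is constant and $\|x\|^2=\pi_{bc}$.

Let $X_{(a)}$ be the mode-$a$ unfolding. The matrix $\rho_a=X_{(a)}X_{(a)}^T$ has diagonal $\pi_a$. If $P$ is a spectral projector of $\rho_a$ for eigenvalues at least $\lambda$, then $P\preceq\rho_a/\lambda$, so

$$P_{ii}\le\pi_a(i)/\lambda,\qquad(Px)_i^2\le\pi_a(i)\|x\|^2/\lambda.\tag{6}$$

Let $x^-$ and $x^+$ be the components of a mode-$a$ fiber $x$ for eigenvalues below $1/(Kt_a)$ and above $M/t_a$, respectively.

**STEP 1. BOUNDING THE LOWER COMPONENTS.** We claim that in each mode

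$$\sum_x\|x^-\|^2\le\delta.\tag{7}$$

Take $a=1$ and denote the fibers by $x_{jk}$. The matrices $\Sigma_j=\sum_kx_{jk}x_{jk}^T$ and $\Sigma'_k=\sum_jx_{jk}x_{jk}^T$ have rank at most $r$, and each family sums to $\rho_1$. Using pseudoinverses, set

$$\alpha_{jk}=x_{jk}^T\Sigma_j^\dagger x_{jk},\qquad\beta_{jk}=x_{jk}^T(\Sigma'_k)^\dagger x_{jk}.$$

Then $\sum_k\alpha_{jk}\le r$ and $\sum_j\beta_{jk}\le r$. Also, $x_{jk}x_{jk}^T$ is dominated by both $\alpha_{jk}\Sigma_j$ and $\beta_{jk}\Sigma'_k$.

Let $\Pi_\lambda$ be the spectral projector of $\rho_1$ for eigenvalues below $\lambda$. For a nonzero fiber and $\lambda\ge1/(Kt_1)$,

$$\|x_{jk}^-\|^4\le\|\Pi_\lambda x_{jk}\|^4\le\alpha_{jk}\beta_{jk}\operatorname{tr}(\Pi_\lambda\Sigma_j\Pi_\lambda\Sigma'_k).$$

Integrate against $\lambda^{-2}d\lambda$ over this range and sum over the nonzero fibers. All the traces are nonnegative, so

$$K\sum_{j,k}\frac{t_1\|x_{jk}^-\|^4}{\alpha_{jk}\beta_{jk}}\le\int_0^\infty\operatorname{tr}(\Pi_\lambda\rho_1^2)\frac{d\lambda}{\lambda^2}=\operatorname{tr}\rho_1=1.$$

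Since $t_1\ge\|x_{jk}^-\|^2/(\pi_2(j)\pi_3(k))$, Hölder's inequality gives

$$\sum_{j,k}\|x_{jk}^-\|^2\le K^{-1/3}\Big(\sum_{j,k}\pi_2(j)\alpha_{jk}\Big)^{1/3}\Big(\sum_{j,k}\pi_3(k)\beta_{jk}\Big)^{1/3}\le(r^2/K)^{1/3}=\delta.$$

**STEP 2. MATCHING THE THREE MODES.** Let $\mathbb A$ be the set of positions in the support of $\pi$ at which

$$\delta t_b\le s_a\le4Kt_a\quad\text{and}\quad\pi_a\ge\delta/n\qquad\text{for all }a\ne b.$$

Each condition fails only on a set of small mass:

- By (6), $(x-x^-)_i^2\le Kt_a\pi_a\pi_{bc}=Kt_ax_i^2/s_a$. Thus $s_a>4Kt_a$ forces $|x_i^-|\ge|x_i|/2$. By (7), such positions have mass at most $4\delta$.
- We have $\mathbb E_\pi[t_b/s_a]\le\sum\pi_{ac}\pi_{bc}/\pi_c=1$. Thus $\delta t_b>s_a$ has mass at most $\delta$.
- The positions with $\pi_a<\delta/n$ have mass at most $\delta$.

Hence $\pi(\mathbb A^c)\le21\delta$. Chaining the defining inequalities gives

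$$t_b\le Lt_a,\qquad t_b\le Ls_a/\delta\qquad\text{on }\mathbb A,\text{ for all }a,b.\tag{8}$$

By (6) and (8), $(x_i^+)^2\le x_i^2t_a/(Ms_a)\le\delta^2x_i^2$ on $\mathbb A$. Therefore $e=\sum_x\|x^+\|^2=\sum_x\langle x^+,x\rangle$ satisfies $e\le\delta+\sqrt{21\delta e}$, and so

$$\sum_x\|x^+\|^2\le23\delta.\tag{9}$$

**STEP 3. SEPARATING THE SCALES.** For $\theta\in[0,1]$ and $\ell\ge1$, put

$$T_\ell=\frac{\delta^2n}8W^{1-\ell-\theta},\qquad J_\ell=(T_{\ell+1},T_\ell],\qquad J_0=(T_1,\infty].$$

Let $\mathbb A_\ell$ consist of the positions in $\mathbb A$ with $[t_1/M^2,M^2t_1]\subset J_\ell$. For uniformly random $\theta$, such an interval contains one of the $T_\ell$ with probability at most $4\delta$. We can therefore fix $\theta$ so that $\pi(\bigcup_\ell\mathbb A_\ell)\ge1-25\delta$.

Let $\mathcal X_\ell$ be the restriction of $\mathcal X$ to $\mathbb A_\ell$. Let $P_{a,\ell}$ be the spectral projector of $\rho_a$ for the eigenvalues $\lambda$ with $1/\lambda\in J_\ell$. Only finitely many $\ell$ are needed.

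If a mode-$a$ fiber $x$ meets $\mathbb A_\ell$, then $[t_a/M,Kt_a]\subset J_\ell$ by (8). So $x$ meets no other $\mathbb A_{\ell'}$, and $\|x-P_{a,\ell}x\|^2\le\|x^-\|^2+\|x^+\|^2$. The entries outside $\bigcup_\ell\mathbb A_\ell$ have total mass at most $25\delta$. Thus (7) and (9) give

$$\sum_\ell\|\mathcal X\times_aP_{a,\ell}-\mathcal X_\ell\|_F^2=O(\delta).\tag{10}$$

The tensors $\mathcal X^{\ell_1\ell_2\ell_3}=\mathcal X\times_1P_{1,\ell_1}\times_2P_{2,\ell_2}\times_3P_{3,\ell_3}$ are mutually orthogonal. Those with $\ell_a\ne\ell_b$ have total squared norm

$$\tfrac12\sum_\ell\|\mathcal X\times_aP_{a,\ell}-\mathcal X\times_bP_{b,\ell}\|_F^2=O(\delta).$$

Using (10) once more, we obtain

$$\sum_\ell\|\mathcal X^{\ell\ell\ell}-\mathcal X_\ell\|_F^2+\sum_{\ell_1,\ell_2,\ell_3\text{ not all equal}}\|\mathcal X^{\ell_1\ell_2\ell_3}\|_F^2=O(\delta).\tag{11}$$

**STEP 4. SAMPLING EACH SCALE.** Select each triple $(a,\ell,i)$ independently, with probability

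$$\nu_{a,0}(i)=1-\delta,\qquad\nu_{a,\ell}(i)=\min\{1,(\pi_a(i)+1/n)T_\ell/\delta\}\quad(\ell\ge1).$$

The expected number of selections in one mode is at most $(1-\delta)n+4T_1/\delta\le(1-\delta/2)n$. By Chebyshev's inequality, every mode has at most $n$ selections with probability at least $1-12/(\delta^2n)\ge0.88$.

Let $D_{a,\ell}$ be diagonal, with entry $\nu_{a,\ell}(i)^{-1/2}$ at selected $i$ and zero elsewhere. Stack the matrices $D_{a,\ell}P_{a,\ell}$ vertically to form $R_a$, and put $H_a=(R_a^TR_a)^{1/2}$. Then $\mathbb EH_a^2=I$, and

$$\mathbb E\|(H_a^2-I)X_{(a)}\|_F^2=\sum_{\ell,i}\Big(\frac1{\nu_{a,\ell}(i)}-1\Big)(P_{a,\ell})_{ii}\,(P_{a,\ell}\rho_a)_{ii}\le2\delta.$$

Indeed, the first two factors have product at most $2\delta$. This is immediate for $\ell=0$ and follows from (6) for $\ell\ge1$.

Now $(H_a-I)^2\preceq(H_a^2-I)^2$. Telescoping over the three independent modes, and using $\mathbb EH_a^2=I$, gives

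$$\mathbb E\|\mathcal X\times_1H_1\times_2H_2\times_3H_3-\mathcal X\|_F^2\le18\delta.\tag{12}$$

Let $\mathcal Z_0$ be the block-diagonal tensor with blocks $\mathcal X_\ell\times_1D_{1,\ell}\times_2D_{2,\ell}\times_3D_{3,\ell}$. Sampling preserves squared norms in expectation, so (11) gives

$$\mathbb E\|\mathcal X\times_1R_1\times_2R_2\times_3R_3-\mathcal Z_0\|_F^2=O(\delta).\tag{13}$$

**STEP 5. COUNTING THE ENTRIES IN A SLICE.** On $\mathbb A_\ell$ we have

$$\nu_{a,\ell}\le8W\delta^{-3}\pi_at_1.$$

For $\ell\ge1$ this follows from $\pi_a\ge\delta/n$ and $T_\ell\le Wt_1$. For $\ell=0$ the right side is at least one, because $t_1>T_1\ge\delta^2n/(8W)$. With $B=8WL/\delta^4$, inequality (8) now gives, on $\mathbb A_\ell$,

$$\nu_{c,\ell}\le B\pi_cs_c=B\frac{\pi}{\pi_{ab}},\qquad\nu_{b,\ell}\nu_{c,\ell}\le B^2\pi_b\pi_cs_at_a=B^2\frac{\pi}{\pi_a}.$$

The first bound sums to at most $B$ along a mode-$c$ fiber. The second sums to at most $B^2$ over a slice with $i_a$ fixed.

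Condition on the three indices of a given position in $\mathbb A_\ell$ being selected. Each slice of $\mathcal Z_0$ through that position then has at most $1+2B+B^2$ nonzero entries in expectation.

Put $\Delta=(1+B)^2/\delta$. Obtain $\mathcal Z$ from $\mathcal Z_0$ by zeroing every slice with more than $\Delta$ nonzero entries. By Markov's inequality, a selected entry is removed with conditional probability at most $3\delta$. Hence

$$\mathbb E\|\mathcal Z-\mathcal Z_0\|_F^2\le3\delta.\tag{14}$$

By Markov's inequality again, some outcome has at most $n$ selections per mode and makes all the squared errors in (12)–(14) $O(\delta)$. Delete unselected rows of each $R_a$, together with the corresponding zero slices of $\mathcal Z$, until $R_a$ is $n\times n$. This leaves $H_a$ unchanged.

The polar decompositions $R_a=U_aH_a$ now supply orthogonal matrices with $\|\mathcal U(\mathcal X)-\mathcal Z\|_F=O(\sqrt\delta)\le\varepsilon$. Finally, $\Delta\le(2r/\varepsilon)^{C_0/\varepsilon^2}$, which proves (i).

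(ii) First let $h\ge5$, and use the conventions of Section 5, with $K=K(h)$ again a large integer. Divide every mode into $g$ blocks, where $g$ is a prime between $(Kn)^{1/(h-3)}$ and twice that number. Keep the boxes $c\in\mathbb Z_g^h$ with $\sum_ac_a=\sum_aac_a=0$, and on them set $\mathcal X_{i_1\dots i_h}=\prod_a\xi(c,a,i_a)$.

Any $h-2$ coordinates determine $c$, so each slice meets at most one box and has rank at most one. Here $S=g^{h-2}d^h\asymp n^{h-2/(h-3)}$ and $S/L=g^{h-2}d\ge Kn^2/2$. Lemma 2 applies.

Now let $h=4$. Put $g=\lfloor\sqrt n\rfloor$ and $d=\lfloor\kappa g\rfloor$, where $\kappa>0$ is a small constant. We need vectors $v_t\in\{\pm1\}^d$, $t\in\mathbb Z_g$, such that for every $u$ the $d$ largest values of $\langle u,v_t\rangle^2$ sum to at most $g\|u\|^2/20$.

Random signs have this property. For a unit vector $u$ we have $\mathbb Ee^{\langle u,v_t\rangle^2/4}\le\sqrt2$. Thus $d$ given values sum to more than $g/80$ with probability at most $2^{d/2}e^{-g/320}$. For small $\kappa$, this allows a union bound over the $\binom gd$ index sets and a $1/2$-net of $5^d$ unit vectors. Passing from the net to the sphere costs a factor of 4.

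Call these $d$ largest values *large*. Every other value is at most $g\|u\|^2/(20d)\le\|u\|^2/\kappa$.

Summing over $c\in\mathbb Z_g^3$ with $c_1+c_2+c_3=0$, and padding with zeros, define

$$\mathcal X=\sum_c(e_{c_1}\otimes v_{c_2})\circ(e_{c_2}\otimes v_{c_3})\circ(e_{c_3}\otimes v_{c_1})\circ e_c.$$

Any two indices determine $c$, so all slices have rank at most one. Also, $\|\mathcal X\|_F^2=g^2d^3$.

Given a transform, let $u^a_{i,t}\in\mathbb R^d$ be block $t$ of row $i$ of $U_a$. With $c_4=c_1$, the mode-4 fiber of $\mathcal U(\mathcal X)$ at $(i_1,i_2,i_3)$ has squared norm

$$\sum_c\prod_{a=1}^3\langle u^a_{i_a,c_a},v_{c_{a+1}}\rangle^2.$$

Summed over all fibers, the terms whose $a$-th factor is large contribute at most

$$d^2\,\frac g{20}\sum_{i,t}\|u^a_{i,t}\|^2=\frac{\|\mathcal X\|_F^2}{20}.$$

In any single fiber, the terms with no large factor contribute at most $\kappa^{-3}\sum_c\prod_a\|u^a_{i_a,c_a}\|^2\le\kappa^{-3}$.

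Hence any $k$ entries of $\mathcal U(\mathcal X)$ have squared norm at most $k\kappa^{-3}+\frac3{20}\|\mathcal X\|_F^2$. Relative error at most $1/2$ requires them to carry $\frac34\|\mathcal X\|_F^2$. Therefore $k\ge\frac35\kappa^3g^2d^3\gtrsim n^{5/2}$. $\square$

## REFERENCES

Anonymous. Supplementary material of High-order tensor recovery with a tensor $U_1$ norm. Manuscript under double-blind review, n.d.

M. Berta, D. Sutter, and M. Walter. Quantum Brascamp–Lieb dualities. arXiv:1909.02383, 2019.

E. A. Carlen and E. H. Lieb. Brascamp–Lieb inequalities for non-commutative integration. *Documenta Mathematica*, 13, 2008.

L. De Lathauwer, B. De Moor, and J. Vandewalle. A multilinear singular value decomposition. *SIAM Journal on Matrix Analysis and Applications*, 21(4), 2000.

P. Drineas, M. W. Mahoney, and S. Muthukrishnan. Relative-error CUR matrix decompositions. *SIAM Journal on Matrix Analysis and Applications*, 30(2), 2008.

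W. Grey. Mixed-norm estimates and symmetric geometric means. arXiv:1507.08327, 2015.

T. Karam. High-rank subtensors of high-rank tensors. *Advances in Combinatorics*, 2026. arXiv:2207.08030.

B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Mathematics of the USSR-Izvestiya*, 11(2), 1977.

D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63, 1978.

E. H. Lieb and M. B. Ruskai. Proof of the strong subadditivity of quantum-mechanical entropy. *Journal of Mathematical Physics*, 14, 1973.

G. Lindblad. Completely positive maps and entropy inequalities. *Communications in Mathematical Physics*, 40, 1975.

J. E. Littlewood. On bounded bilinear forms in an infinite number of variables. *Quarterly Journal of Mathematics*, 1, 1930.

C. Lu, X. Peng, and Y. Wei. Low-rank tensor completion with a new tensor nuclear norm induced by invertible linear transforms. In *CVPR*, 2019.

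R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

A. Ribot. Unifying singular value decompositions of tensors via aligned orthogonality. arXiv:2608.03202, 2026.

A. V. Thapliyal. Multipartite pure-state entanglement. *Physical Review A*, 59, 1999. arXiv:quant-ph/9811091.

Z. Zhang, G. Ely, S. Aeron, N. Hao, and M. Kilmer. Novel methods for multilinear data completion and de-noising based on tensor-SVD. In *CVPR*, 2014.

J. Zheng, W. Lu, W. Wang, Y. Cao, X. Zhang, and X. Jiang. Handling the non-smooth challenge in tensor SVD: A multi-objective tensor recovery framework. In *ECCV*, 2024. arXiv:2311.13958.

Y.-B. Zheng, T.-Z. Huang, X.-L. Zhao, T.-X. Jiang, T.-Y. Ji, and T.-H. Ma. Tensor N-tubal rank and its convex relaxation for low-rank tensor recovery. *Information Sciences*, 532, 2020.
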